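\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\restated}[2]{\medskip\noindent\textbf{Theorem \ref{#1}} (restated). \textit{#2}\medskip}

\title{Fast Matrix Multiplication in $O(1/\epsilon)$ MapReduce Rounds:\\ Trade-offs between Rounds and Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
HajiAghayi, Lattanzi, Seddighin, and Stein multiply two $n\times n$ matrices in $O(\log n)$ MapReduce rounds on $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$. Here $\omega^*$ is any constant above the exponent of matrix multiplication, so today any $\omega^*>9/4$ will do. For every fixed $0<\epsilon<2$ we reduce the number of rounds to at most $(2+\omega^*)/\epsilon+1$, with the same machines, memory, and total work. The order $1/\epsilon$ is optimal for deterministic algorithms.

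We then study what each round is worth. We prove that a deterministic $R$-round algorithm with $O(\log n)$-bit words and input-independent routing needs $\widetilde\Omega(n^{4-\epsilon(R+2)})$ machines, whatever it computes locally. For such algorithms the machine count above therefore requires at least $(4-\omega^*)/\epsilon-1$ rounds, although about $1/\epsilon$ rounds suffice for the schoolbook method. Finally, for $0<\sigma\le 1/8$ we give an algorithm with at most $(1+\sigma)/\epsilon+1$ rounds and $O(n^{3-\sigma+6\sigma/\log(4/\sigma)})$ machines. Its saving in the exponent matches the lower bound to first order as $\sigma$ and $\epsilon/\sigma$ tend to zero.
\end{abstract}

\section{Introduction}

Large computations on clusters are commonly organized in rounds, as in MapReduce~\cite{DG}. Every round ends with a global exchange of data, and this exchange is expensive. An algorithm is thus judged by three quantities: the memory of a machine, the number of machines, and the number of rounds. This paper is about how they interact for matrix multiplication.

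\paragraph{MapReduce}
We use the framework of Karloff, Suri, and Vassilvitskii~\cite{KSV}, with the memory $S$ as a parameter, as in~\cite{HLSS}. Data consists of words, each labeled by a key. In a round, mappers inspect each word separately and send copies of it to any number of machines. Each machine receives at most $S$ words, computes on them, and writes at most $S$ words, which form the input of the next round. The first round reads the entries of $A$ and $B$, and the last round writes each entry of $C=A\times B$ once. In the more restrictive \emph{MPC model}, a word is delivered to only one machine, so copies count against the memory of the sender.

An algorithm is \emph{oblivious} if its routing does not depend on the entries: in each round, each machine reads a fixed list of words and writes a fixed list of words. The matrix multiplication algorithms of~\cite{HLSS} and all algorithms in this paper are deterministic and oblivious.

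Matrices are over a field $\mathbb F$, and an element of $\mathbb F$ counts as one word. Let $\omega$ be the exponent of matrix multiplication over $\mathbb F$, and fix a constant $\omega^*$ with $\omega<\omega^*\le3$. OpenAI~\cite{OAI} proved $\omega\le 9/4$ over $\mathbb C$, and the bound holds over every field~\cite[Theorem 1.1]{ABZ}. The parameters $\epsilon$ and $\sigma$ are fixed as $n$ grows, and hidden constants may depend on them. Logarithms are binary unless a base is shown.

\paragraph{Results Overview}
The main theorem of HajiAghayi \textit{et al.}~\cite{HLSS} multiplies two $n\times n$ matrices on $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ in $O(\log n)$ rounds. We obtain the same bounds in $O(1/\epsilon)$ rounds. We then prove a lower bound on the number of machines of oblivious algorithms as a function of the number of rounds. Last, we design a shallow bilinear algorithm which shows that this lower bound has the right slope near the smallest possible number of rounds.

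Our improvement concerns rounds. We do not lower the machine exponent $\omega^*(2-\epsilon)/2$, and at that number of machines we determine the number of rounds only up to a constant factor.

\section{Our Results and Techniques}

Write $M=n^{1-\epsilon/2}$, so that a matrix consists of $M^2$ blocks, each of which fits on a machine. The schoolbook method multiplies $M^3$ pairs of blocks and adds the results. Its trade-offs have been studied for one round by Afrati \textit{et al.}~\cite{ADSU}, and for many rounds by Pietracaprina \textit{et al.}~\cite{PPRSU} and Joshi \textit{et al.}~\cite{JDCG}. Their lower bounds concern schoolbook-type algorithms.

Parallel versions of Strassen's recursion~\cite{Str} are due to McColl and Tiskin~\cite{MT} and Ballard \textit{et al.}~\cite{BDHLS}, among others. Censor-Hillel \textit{et al.}~\cite{CKKLPS} encode, multiply, and decode in a constant number of exchanges. This already gives constantly many MapReduce rounds when the memory is at least the number of machines. For smaller memory, constantly many rounds can be had by simulating a circuit of logarithmic depth (see Frei and Wada~\cite{FW}). A gate-by-gate simulation, however, does not use the ability of a machine to multiply whole blocks, and so it needs polynomially more machines than~\cite{HLSS}.

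Our first result combines the two ideas, and its proof is elementary. The algorithm of~\cite{HLSS} spends a round on each level of the recursion. Several consecutive levels split into independent small linear maps, so one round can perform $\Theta(\epsilon\log n)$ levels.

\restated{main}{For $0<\epsilon<2$, two $n\times n$ matrices can be multiplied on $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ and total work $O(n^{\omega^*})$. This takes at most $(2+\omega^*)/\epsilon+1$ MapReduce rounds, or at most $2\omega^*/\epsilon+1$ MPC rounds.}

The polynomial method of Roughgarden, Vassilvitskii, and Wang~\cite{RVW} shows that about $1/\epsilon$ rounds are necessary (Lemma~\ref{degree}). It does not distinguish fast algorithms from the schoolbook method, since it ignores the number of machines. Our next theorem does. We adapt the encoding argument that Cherukhin~\cite{Che} and Jukna~\cite{Juk} developed for depth-two circuits with arbitrary gates, and apply it at a suitably chosen intermediate round.

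\restated{lower}{Suppose a deterministic oblivious algorithm multiplies $n\times n$ matrices with entries in $\{0,1\}$ in $R$ rounds, on $p$ machines with $S\ge2$ words of $w\le n/2$ bits each. Then $p\ge n^4/(4w^2S^{R+2})$. In the MPC model, also $R\ge 2\log_S(n/2w)-1$.}

Take $\omega^*=9/4+\delta$ and $O(\log n)$-bit words. For oblivious algorithms with the machines of Theorem~\ref{main}, the optimal number of MapReduce rounds then lies between $(7/4-\delta)/\epsilon-1$ and $(17/4+\delta)/\epsilon+1$.

The bound of Theorem~\ref{lower} drops by a factor $S$ with each round. Mixing Theorem~\ref{main} with the schoolbook method saves only about $S^{3/13}$ per round when $\omega^*$ is near $9/4$ (Corollary~\ref{mix}). The loss comes from the long linear combinations in a general bilinear algorithm. We construct one whose linear combinations are nearly as short as the lower bound allows.

\restated{shallow}{For $0<\epsilon<2$ and $0<\sigma\le1/8$, two $n\times n$ matrices over any ring can be multiplied in at most $(1+\sigma)/\epsilon+1$ MapReduce rounds, for large $n$, on $O(n^{3-\sigma+6\sigma/\log(4/\sigma)})$ machines with memory $O(n^\epsilon)$.}

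Table~\ref{tab} collects the bounds.

\begin{table}[ht]\centering
\begin{tabular}{|l|c|c|}
\hline
 & \# of machines & \# of rounds\\
\hline
schoolbook & $O(M^3)$ & $\lceil 1/\epsilon+1/2\rceil$\\
HajiAghayi \textit{et al.}~\cite{HLSS} & $O(M^{\omega^*})$ & $O(\log n)$\\
\hline
Theorem~\ref{main} & $O(M^{\omega^*})$ & $\le(2+\omega^*)/\epsilon+1$\\
lower bound (Corollary~\ref{lowercor}) & $O(M^{\omega^*})$ & $\ge(4-\omega^*)/\epsilon-1$\\
\hline
Theorem~\ref{shallow} ($\sigma\le 1/8$) & $O(n^{3-\sigma+6\sigma/\log(4/\sigma)})$ & $\le(1+\sigma)/\epsilon+1$\\
lower bound (Corollary~\ref{lowercor}) & $\widetilde\Omega(n^{3-\sigma-3\epsilon})$ & $\le(1+\sigma)/\epsilon+1$\\
\hline
\end{tabular}
\caption{Matrix multiplication in MapReduce with memory $O(n^\epsilon)$, where $M=n^{1-\epsilon/2}$. The lower bounds are for deterministic oblivious algorithms with $O(\log n)$-bit words.}\label{tab}
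\end{table}

\subsection{Application to Other Problems}

Theorem~\ref{main} applies to integer matrices with polynomially bounded entries. Take the bilinear algorithm over $\mathbb Q$, and compute modulo an $O(\log n)$-bit prime that exceeds its denominators and twice the absolute value of every output.

With the same machines and memory we can therefore count the triangles of an $n$-vertex graph in $O(1/\epsilon)$ rounds, and compute its transitive closure by repeated squaring in $O(\epsilon^{-1}\log n)$ rounds. Seidel~\cite{Sei} solves APSP in connected, undirected, unweighted graphs with $O(\log n)$ such products and entrywise operations, so this also takes $O(\epsilon^{-1}\log n)$ rounds. Keeping the intermediate matrices takes $O(M^2\log n)=O(M^{\omega^*})$ machines.

\section{Matrix Multiplication in a Constant Number of Rounds}

Since $\omega^*>\omega$, there are constants $n_0\ge2$ and $l$ with $n_0^2<l\le n_0^{\omega^*}$, and a bilinear algorithm for $n_0\times n_0$ matrices with $l$ multiplications. That is, with $P=[n_0]^2$, there are $U,V\in\mathbb F^{l\times P}$ and $W\in\mathbb F^{P\times l}$ such that
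\[
(XY)_\gamma=\sum_{t=1}^{l}W_{\gamma t}\Big(\sum_{\alpha\in P}U_{t\alpha}X_\alpha\Big)\Big(\sum_{\beta\in P}V_{t\beta}Y_\beta\Big)\qquad(\gamma\in P).
\]
The identity also holds when the entries of $X$ and $Y$ are themselves matrices.

\begin{lemma}\label{batch}
Fix $\lambda>0$. Let $b,m$ be positive integers, $S=b^2$, and $m=O(S^\lambda)$. Two $mb\times mb$ matrices can be multiplied on $O(m^{\omega^*})$ machines with memory $O(S)$ and total work $O((mb)^{\omega^*})$. This takes $\lceil2\lambda\rceil+\lceil\omega^*\lambda\rceil+1$ MapReduce rounds, or $2\lceil\omega^*\lambda\rceil+1$ MPC rounds.
\end{lemma}
\begin{proof}
Pad with zeros so that $m=n_0^k$, which changes $m$ by a factor of at most $n_0$. Cut the matrices into $b\times b$ blocks. Index each block by a string in $P^k$, pairing the base-$n_0$ digits of its row and column. Applying the bilinear algorithm $k$ times gives
\[
C=W^{\otimes k}\big((U^{\otimes k}A)\circ(V^{\otimes k}B)\big),
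\]
where $\circ$ multiplies the $l^k$ pairs of corresponding blocks. These block products take one round on $l^k\le m^{\omega^*}$ machines, each using space $O(S)$ and time $O(b^{\omega^*})$. It remains to apply the three Kronecker powers.

As in Yates' algorithm~\cite{Yat}, $U^{\otimes k}$ is a composition of $k$ maps, each of which converts one digit of the index from $P$ to $[l]$. Every intermediate array has at most $l^kS$ words, because $l>n_0^2$. Converting $g$ digits at once splits into \emph{tasks}, one for each value of the other digits and each position inside a block. A task has $n_0^{2g}$ inputs and $l^g$ outputs, and different tasks have disjoint inputs. The same holds for $V$, and for $W$ with inputs and outputs exchanged.

For the MPC bound, divide the digits into $\lceil\omega^*\lambda\rceil$ groups of nearly equal size and convert one group per round. A group of $g$ digits satisfies
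\[
l^g\le l\cdot(l^k)^{1/\lceil\omega^*\lambda\rceil}=O(S).
\]
Give each machine $\max\{1,\lfloor S/l^g\rfloor\}\ge S/(2l^g)$ tasks. A round has at most $2l^kS/l^g$ tasks, so $O(l^k)$ machines suffice. Every word goes to one machine. Encoding and decoding thus take $\lceil\omega^*\lambda\rceil$ rounds each.

In MapReduce we decode in the same way, but encode with only $\lceil2\lambda\rceil$ groups. Now $n_0^{2g}\le n_0^2\,m^{2/\lceil2\lambda\rceil}=O(S)$, so the input of a task still fits on a machine. If $l^g\le S$, pack the tasks as before. Otherwise let $g'=\lfloor\log_lS\rfloor$, and split each task by fixing the first $g-g'$ of its new digits in all possible ways. Each part gets its own machine, to which the mappers copy the input of the task. This machine writes $l^{g'}$ words, where $S/l<l^{g'}\le S$. Hence at most $2l^{k+1}$ machines are used.

A machine converts its digits one at a time. The lengths of its arrays shrink geometrically on fixed digits and in decoding, and grow geometrically on the other digits of an encoding. So it spends time and space $O(S)$ in each of these rounds. The total work is $O(l^k(S+b^{\omega^*}))=O((mb)^{\omega^*})$.
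\end{proof}

\begin{theorem}\label{main}
For $0<\epsilon<2$, two $n\times n$ matrices can be multiplied on $O(n^{\omega^*(2-\epsilon)/2})$ machines with memory $O(n^\epsilon)$ and total work $O(n^{\omega^*})$. This takes at most $(2+\omega^*)/\epsilon+1$ MapReduce rounds, or at most $2\omega^*/\epsilon+1$ MPC rounds.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{batch} with $b=\lceil n^{\epsilon/2}\rceil$, $m=\lceil n^{1-\epsilon/2}\rceil$, and $\lambda=1/\epsilon-1/2$. As $\omega^*>2$, the two round counts are at most $(2+\omega^*)\lambda+3\le(2+\omega^*)/\epsilon+1$ and $2\omega^*\lambda+3\le2\omega^*/\epsilon+1$.
\end{proof}

For $\epsilon\ge2\omega^*/(\omega^*+2)$ we have $\omega^*\lambda\le1$ and the algorithm has three rounds. In this range it is essentially the algorithm of~\cite{CKKLPS}. For smaller $\epsilon$, we can save rounds by using fast multiplication on only a part of the recursion.

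\begin{corollary}[of Lemma~\ref{batch}]\label{mix}
Let $0<\epsilon<2$, $0<\sigma\le1+\omega^*$, and $M=n^{1-\epsilon/2}$. Two $n\times n$ matrices can be multiplied in at most $(1+\sigma)/\epsilon+4$ MapReduce rounds on $O(M^{3-\sigma(3-\omega^*)/(1+\omega^*)})$ machines with memory $O(n^\epsilon)$.
\end{corollary}
\begin{proof}
Let $\theta=\sigma/(1+\omega^*)$ and $q=\lceil M^{1-\theta}\rceil$, and keep $b$, $S$, and $\lambda$ as above. Cut each matrix into $q\times q$ submatrices of side $\lceil M^\theta\rceil b$, padding as needed. Compute the $q^3$ products of submatrices in parallel by Lemma~\ref{batch}, with $\theta\lambda$ in place of $\lambda$. The mappers of the first round make the copies. This uses $O(M^{3-\theta(3-\omega^*)})$ machines.

Each entry of $C$ is now a sum of $q=O(S^{(1-\theta)\lambda})$ values. Trees of fan-in $O(S)$ compute these sums in $\lceil(1-\theta)\lambda\rceil$ rounds on $O(qn^2/S)=O(M^{3-\theta})$ machines, which is within the bound. The number of rounds is at most $((2+\omega^*)\theta+1-\theta)\lambda+4=(1+\sigma)\lambda+4$.
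\end{proof}

\section{Lower Bounds}

We first record that $\Omega(1/\epsilon)$ rounds are needed, even if the routing depends on the input. The argument is that of Roughgarden \textit{et al.}~\cite{RVW}; we include it in the form our model requires.

\begin{lemma}[after~\cite{RVW}]\label{degree}
A deterministic MapReduce algorithm with memory $S\ge2$ needs at least $\log_S(n/2)$ rounds to multiply $n\times n$ matrices.
\end{lemma}
\begin{proof}
Set $a_{1,j}=x_j\in\{0,1\}$ and $b_{j,1}=1$ for all $j$, and set the other entries to zero. Only finitely many messages occur over all $x$. We distinguish messages by sender, recipient, content, and serial number.

We claim that every real function of what one machine receives in round $r$ is a polynomial of degree at most $S^r$ in $x$. Whether a given message is sent in round $r$ is determined by one entry if $r=1$, and otherwise by what one machine received in round $r-1$. By induction its indicator has degree at most $S^{r-1}$. By M\"obius inversion, a function of a set of at most $S$ messages is a linear combination of products of at most $S$ such indicators. This proves the claim.

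Summing over the machines of the last round $R$, the indicator of $c_{1,1}=0$ has degree at most $S^R$. It is symmetric and not constant. Hence it equals a nonconstant univariate polynomial in $\sum_jx_j$ of degree at most $S^R$, with values in $\{0,1\}$ at $0,\dots,n$. One of the two values is taken more than $n/2$ times, so $S^R>n/2$.
\end{proof}

To bring in the number of machines, we cut the computation at a round so late that one row of $C$ depends on fewer than $n^2$ bits at the cut. By changing single entries of $A$, that row can be made to display every row of $B$. So the entries of $A$ must influence many words at the cut.

\begin{theorem}\label{lower}
Suppose a deterministic oblivious algorithm multiplies $n\times n$ matrices with entries in $\{0,1\}$ in $R$ rounds, on $p$ machines with $S\ge2$ words of $w\le n/2$ bits each. Then
\[
p\ge\frac{n^4}{4w^2S^{R+2}}.
\]
In the MPC model, also $R\ge2\log_S(n/2w)-1$. No restriction is placed on local computation.
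\end{theorem}
\begin{proof}
The input entries are the words of \emph{level} $0$, and the words written in round $r$ have level $r$. Join each word to the at most $S$ words that its machine reads. Since the algorithm is oblivious, this layered graph does not depend on the input. A word is determined by its ancestors at any one earlier level.

Let $h=\lfloor\log_S(n/2w)\rfloor$ and $t=R-h$. An entry of $C$ depends on $2n$ inputs, so $S^R\ge2n>S^h$ and $t\ge1$. Let $D_i$ be the set of level-$t$ ancestors of the entries in row $i$ of $C$. Let $F_{i,j}$ be the set of level-$t$ descendants of $a_{i,j}$. Then
\begin{equation}\label{cones}
|D_i|\le nS^h\le\frac{n^2}{2w},\qquad\qquad\sum_{i,j}|F_{i,j}|\le pS\cdot S^t.
\end{equation}
The second bound holds because level $t$ has at most $pS$ words, each with at most $S^t$ ancestors among the inputs.

Fix $i$, and let $E_{i,j}$ be the matrix whose only nonzero entry is a $1$ in position $(i,j)$. Encode a matrix $B\in\{0,1\}^{n\times n}$ by listing
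\begin{itemize}
\item the values of the words in $D_i$ on the input $(0,B)$, and
\item for each $j$, the values of the words in $F_{i,j}$ on the input $(E_{i,j},B)$.
\end{itemize}
A level-$t$ word outside $F_{i,j}$ has the same value on $(E_{i,j},B)$ as on $(0,B)$. So the list determines all of $D_i$ on the input $(E_{i,j},B)$. It therefore determines row $i$ of $E_{i,j}\times B$, which is row $j$ of $B$. As this holds for all $j$, the encoding is injective, and $w|D_i|+w\sum_j|F_{i,j}|\ge n^2$. By~\eqref{cones},
\begin{equation}\label{row}
\sum_j|F_{i,j}|\ge\frac{n^2}{2w}.
\end{equation}
Summing over $i$ and using~\eqref{cones} again gives $pS^{t+1}\ge n^3/(2w)$. Since $S^{h+1}>n/(2w)$, we get $pS^{R+2}\ge n^4/(4w^2)$.

In the MPC model each word is read by one machine, and so has at most $S$ children. Thus $|F_{i,j}|\le S^t$, and~\eqref{row} gives $t\ge\log_S(n/2w)$. Adding $h\ge\log_S(n/2w)-1$ finishes the proof.
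\end{proof}

\begin{corollary}[of Theorem~\ref{lower}]\label{lowercor}
Consider a deterministic oblivious algorithm for $n\times n$ matrix multiplication with memory $O(n^\epsilon)$ and $O(\log n)$-bit words, and let $n$ be large.
\begin{enumerate}
\item If it uses $O(n^{\omega^*(2-\epsilon)/2})$ machines, it has at least $(4-\omega^*)/\epsilon-1$ rounds.
\item If it has at most $(1+\sigma)/\epsilon+1$ rounds, it uses $\Omega(n^{3-\sigma-3\epsilon}/\log^2n)$ machines.
\end{enumerate}
\end{corollary}
\begin{proof}
For the first part, taking logarithms in Theorem~\ref{lower} gives $R\ge(4-\omega^*)/\epsilon+\omega^*/2-2-o(1)$, and $\omega^*/2>1$. For the second, $\epsilon(R+2)\le1+\sigma+3\epsilon$.
\end{proof}

\section{Matrix Multiplication near the Minimum Number of Rounds}

We now approach the second bound of Corollary~\ref{lowercor} from above. It is convenient to work with circuits whose gates compute $uv$ or $\pm u\pm v$. The schoolbook circuit has size $O(n^3)$ and depth $\log n+O(1)$. To match the lower bound, we must divide the size by about $K$ while adding only about $\log K$ to the depth.

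The cancellation that we use is the one in Sch\"onhage's identity~\cite{Sch}, which computes an inner product along with an outer product. Coppersmith~\cite{Cop} and Alman and Vassilevska Williams~\cite{AV} use tensor powers of this identity in which few factors play the inner role. We take the case of exactly one such factor. We also obtain the required zero sums by pairing entries with opposite signs, which keeps the linear forms short.

\begin{lemma}\label{gadget}
Let $q\ge4$ be a power of two, $K=q^2$, and $m=q^{K-1}$. Over any ring, two $m\times m$ matrices can be multiplied by a bilinear algorithm with at most $8m^3/K$ multiplications, in which every path from an input to an output contains at most $\log(8Km)$ additions.
\end{lemma}
\begin{proof}
Let $d=K/4$. We first compute $K$ independent products $C^c=A^c\times B^c$, $c\in[K]$, where $A^c$ is $m\times d$ and $B^c$ is $d\times m$. Let $Q=\{0,\dots,q-1\}$. Index the outer dimensions by $Q^{K-1}$ and the inner dimension by $\{0,\dots,q/2-1\}^2$. For $i\in Q^K$, let $i_{-c}$ be $i$ with coordinate $c$ removed. For $i,j\in Q^K$ put $e_c=(\lfloor i_c/2\rfloor,\lfloor j_c/2\rfloor)$ and
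\[
x_c(i,j)=\begin{cases}(-1)^{i_c}A^c[i_{-c},e_c]&j_c\text{ even},\\0&j_c\text{ odd},\end{cases}
\qquad
y_c(i,j)=\begin{cases}(-1)^{j_c}B^c[e_c,j_{-c}]&i_c\text{ even},\\0&i_c\text{ odd}.\end{cases}
\]
Note that $x_c$ depends on $j$ only through $j_c$, and $y_c$ depends on $i$ only through $i_c$. Let $f=\sum_cx_c$ and $g=\sum_cy_c$.

Fix $c$, $i_{-c}$, and $j_{-c}$, and let $i_c$ and $j_c$ vary. Then $f=x_c+f'$, where $f'$ depends only on $i_c$, and $g=y_c+g'$, where $g'$ depends only on $j_c$. Consecutive terms cancel in the first two sums below, and only even pairs $(i_c,j_c)$ contribute to the third:
\[
\sum_{i_c}x_c=0,\qquad\sum_{j_c}y_c=0,\qquad\sum_{i_c,j_c}x_cy_c=C^c[i_{-c},j_{-c}].
\]
By the first two identities, both $x_cg'$ and $f'y_c$ sum to zero over $(i_c,j_c)$. Therefore
\begin{equation}\label{identity}
C^c[i_{-c},j_{-c}]=\sum_{i_c,j_c}f(i,j)\,g(i,j)-\Big(\sum_{i_c}f'\Big)\Big(\sum_{j_c}g'\Big).
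\end{equation}
Commutativity of multiplication was not used.

The $q^{2K}=Km^2$ products $f(i,j)g(i,j)$ are shared by all values of $c$. Each of the $Km^2$ outputs needs one further product, so there are $2Km^2$ multiplications. Compute all sums by balanced trees. The factors $f$ and $g$ have at most $K$ terms, and the first sum in~\eqref{identity} has $K$ terms. The factors of the last product have at most $qK$ terms. Counting the final subtraction, every path contains at most $2\log K+1$ additions.

Now write an $m\times m$ product as a sum of $m/d$ products of an $m\times d$ matrix and a $d\times m$ matrix. Compute these in $m/(dK)=4q^{K-5}$ batches of $K$, and add the results by balanced trees. The number of multiplications is $2Km^2\cdot m/(dK)=8m^3/K$. A path contains at most $2\log K+1+\log(m/d)=\log(8Km)$ additions.
\end{proof}

\begin{theorem}\label{shallow}
For $0<\epsilon<2$ and $0<\sigma\le1/8$, two $n\times n$ matrices over any ring can be multiplied in at most $(1+\sigma)/\epsilon+1$ MapReduce rounds, for large $n$, on $O(n^{3-\sigma+6\sigma/\log(4/\sigma)})$ machines with memory $O(n^\epsilon)$.
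\end{theorem}
\begin{proof}
Let $K$ be the largest power of four with $K\le2/\sigma$. Then $K\ge16$ and $8K>4/\sigma$. Take $m$ from Lemma~\ref{gadget}, and let $k=\lfloor\sigma\log n/\log(8K)\rfloor$. Since $\log m\le(K/2)\log K$, we have $k\log m\le(\sigma K/2)\log n\le\log n$. So $b=\lceil n/m^k\rceil$ is at most $2n/m^k$.

Pad the matrices to side $m^kb$. Apply Lemma~\ref{gadget} recursively for $k$ levels, and multiply the remaining $b\times b$ blocks by the schoolbook circuit. The depth of this circuit is
\[
D\le k\log(8Km)+1+\lceil\log b\rceil\le\log n+k\log(8K)+3\le(1+\sigma)\log n+3.
\]
Since $8m^3/K\ge2m^2$, the number of additions grows geometrically from level to level. The size of the circuit, inputs included, is therefore
\[
O\big((8m^3/K)^kb^3\big)=O\big(n^3(8/K)^k\big)=O\big(n^{3-\sigma\log(K/8)/\log(8K)}\big).
\]
Moreover, $\log(K/8)/\log(8K)=1-6/\log(8K)\ge1-6/\log(4/\sigma)$.

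We evaluate the circuit in the standard way, with one machine per gate. Let $h=\lceil\epsilon\log n\rceil$. After round $r$, the values of all gates of depth at most $rh$ will have been written. Consider a gate whose depth lies in $((r-1)h,rh]$. Unfold it into a formula, stopping at gates of depth at most $(r-1)h$. This formula has depth at most $h$, and so it has at most $2^h=O(n^\epsilon)$ leaves. In round $r$ the machine of the gate reads these leaves and evaluates the formula. The machines of shallower gates copy their own values forward. The number of rounds is $\lceil D/h\rceil$, which is at most $\lfloor(1+\sigma)/\epsilon\rfloor+1$ for large $n$.
\end{proof}

Together with Corollary~\ref{lowercor}, this gives the following over any fixed finite field. With $(1+\sigma)/\epsilon+1$ rounds and $O(\log n)$-bit words, the best exponent for the number of machines of a deterministic oblivious algorithm lies between $3-\sigma-3\epsilon$ and $3-\sigma+6\sigma/\log(4/\sigma)$. We do not know whether the exponent $3-\sigma$ can be approached for all $\sigma\le3/4$. If it can, then about $7/(4\epsilon)$ rounds are necessary and sufficient for oblivious algorithms with machine exponent $9/4$, as $\epsilon$ tends to zero.

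\end{document}
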